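\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\rr}{{\bf r}(\Sigma)}

\begin{document}

\title{Concentration Inequalities and Explicit Centering for Non-Gaussian Sample Covariance Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X,X_1,\dots,X_n$ be i.i.d. centered random vectors in a Euclidean space, with distribution $P$, covariance operator $\Sigma$ and sample covariance operator $\hat\Sigma$. Put
$$
e_n(P):=\inf_{G\succ0}\Bigl\|(nG)^{-1}+\E\,\varphi(\langle GX,X\rangle)\,X\otimes X\Bigr\|,
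$$
where $\varphi(q)=q/(1-q)$ for $q\le 1/2$ and $\varphi(q)=4q-1$ otherwise. We prove that if $X$ is subgaussian and $\tr(\Sigma)\le c\,n\,e_n(P)$, then, for all $t\ge1$, with probability at least $1-e^{-t}$,
$$
\Bigl|\|\hat\Sigma-\Sigma\|-e_n(P)\Bigr|\lesssim\|\Sigma\|\Bigl(\sqrt{\frac tn}\vee\frac tn\Bigr).
$$
Thus the Gaussian concentration inequality of Koltchinskii and Lounici holds, with an explicit center, without independence of coordinates, isoperimetry or concentration of quadratic forms. The condition on the trace cannot be dropped. For Gaussian $X$, it says that the effective rank is at most a small multiple of $n$.

More generally, assuming equivalence of the $L_p$- and $L_2$-norms of linear forms for some $p>8$, we locate the extreme eigenvalues of $B+\hat\Sigma$ up to $O_{\PP}(\|\Sigma\|/\sqrt n)$. Here $B$ is an arbitrary self-adjoint operator, and the location is the value of a convex program whose minimizer has to satisfy a condition that excludes outliers. The bounds are dimension free and have no logarithmic factors.
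\end{abstract}

\section{Introduction}

Let $\mathbb H$ be a Euclidean space of dimension $d$. No constant below depends on $d$. Let $X$ be a centered random vector in $\mathbb H$ with distribution $P$ and invertible covariance operator $\Sigma:=\E\,X\otimes X$. Given i.i.d. copies $X_1,X_2,\dots$ of $X$, let
$$
\hat\Sigma:=n^{-1}\sum_{j=1}^nX_j\otimes X_j,\qquad \rr:=\frac{\tr(\Sigma)}{\|\Sigma\|}
$$
be the sample covariance operator and the effective rank.

For Gaussian $X$, Koltchinskii and Lounici \cite{KL} proved that
\begin{equation}\label{KL1}
\E\|\hat\Sigma-\Sigma\|\asymp\|\Sigma\|\Bigl(\sqrt{\frac{\rr}{n}}\vee\frac{\rr}{n}\Bigr)
\end{equation}
and that, if $\rr\le n$ and $t\ge1$, then with probability at least $1-e^{-t}$
\begin{equation}\label{KL2}
\Bigl|\|\hat\Sigma-\Sigma\|-\E\|\hat\Sigma-\Sigma\|\Bigr|\lesssim\|\Sigma\|\Bigl(\sqrt{\frac tn}\vee\frac tn\Bigr).
\end{equation}
So the error of the sample covariance fluctuates no more than it does in dimension one. The proof of (\ref{KL2}) rests on Gaussian isoperimetry. For subgaussian vectors, \cite{KL} gives only an upper bound on $\|\hat\Sigma-\Sigma\|$, up to a constant factor. This leaves two questions. Does (\ref{KL2}) hold when only the one-dimensional marginals of $X$ are under control? If it does, around which number does the norm concentrate? We answer both.

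We use the following notation. The operator norm and the Hilbert--Schmidt norm are $\|\cdot\|$ and $\|\cdot\|_2$. The extreme eigenvalues of a self-adjoint operator are $\lmax$ and $\lmin$, and $\preceq,\prec$ denote the usual order on such operators. A scalar $\theta$ is identified with $\theta I$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the parameters allowed in the statement under discussion. For self-adjoint $H$, put
$$
q_H(x):=\langle Hx,x\rangle,\qquad |H|:=\|\Sigma^{1/2}H\Sigma^{1/2}\|_2 .
$$
Note that $|H|$ is nondecreasing on the cone $H\succeq0$. The $L_k$-norms of functions on $\mathbb H$ are taken with respect to $P$.

For non-Gaussian $X$, the center of concentration is not a function of $\Sigma$ alone. It is given by the following variational problem. Fix $\gamma\in(0,1)$ and, for $q\ge0$, let
$$
\psi_-(q):=-\frac1{1+q},\qquad
\psi_+(q):=\begin{cases}\dfrac1{1-q},&q\le\gamma,\\[2mm] \dfrac1{1-\gamma}+\dfrac{q-\gamma}{(1-\gamma)^2},&q>\gamma.\end{cases}
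$$
The continuation of $\psi_+$ by its tangent is needed only because $X$ may be unbounded.

\begin{definition}
Suppose that $\E\|X\|^4<\infty$. For a sign $\sigma=\pm1$ and a self-adjoint operator $B$, define
\begin{equation}\label{Lambda}
\Lambda_\sigma(B):=\inf_{G\succ0}\lmax\Bigl(B+(nG)^{-1}+\E\,\psi_\sigma(q_G(X))\,X\otimes X\Bigr).
\end{equation}
With $\gamma=1/2$, define $e_n(P):=\Lambda_+(-\Sigma)$.
\end{definition}

This agrees with the formula in the abstract, since $\varphi=\psi_+-1$. Problem (\ref{Lambda}) is convex in the variable $G^{-1}$ (see Section 2). The order of $e_n(P)$ is easy to find: with $V:=\|\E\|X\|^2X\otimes X\|$,
\begin{equation}\label{order}
\sqrt{V/n}\le e_n(P)\le4\sqrt{V/n}.
\end{equation}
Indeed, $q\le\varphi(q)\le4q$. If some $G$ gives the value $\theta$, then $G\succeq(n\theta)^{-1}$, and so $\theta\ge V/(n\theta)$. The upper bound follows by taking $G=(4nV)^{-1/2}I$. In the Gaussian case, $V=\|\Sigma\|^2(\rr+2)$.

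Our main results are as follows.
\begin{itemize}
\item If $X$ is subgaussian and $\tr(\Sigma)\le c\,n\,e_n(P)$, then (\ref{KL2}) holds, and it remains true with $e_n(P)$ in place of the expectation. An example shows that (\ref{KL2}) is false for general subgaussian vectors under the sole assumption $\rr=o(n)$.
\item If $X$ is subgaussian and $\rr\le cn$, then $\|\hat\Sigma\|$ satisfies the same concentration inequality around $\Lambda_+(0)$.
\item If linear forms of $X$ satisfy an $L_p$--$L_2$ equivalence with $p>8$, then
$$
\lmax(B+\sigma\hat\Sigma)=\Lambda_\sigma(B)+O_{\PP}\bigl(\|\Sigma\|/\sqrt n\bigr).
$$
This requires an approximate minimizer $G$ of (\ref{Lambda}) for which $\tr(\Sigma G)$ is bounded and, if $\sigma=+1$, $\max_jq_G(X_j)$ is bounded by a constant smaller than $\gamma$ with high probability.
\end{itemize}
The error $\|\Sigma\|/\sqrt n$ cannot be improved in general, as the case $d=1$ shows.

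\section{Main results}

Earlier results on this problem are of three kinds.

The first kind gives bounds up to a constant factor under weak assumptions. See \cite{SV,Tikhomirov} for the isotropic case, \cite{Oliveira} for the smallest eigenvalue, and \cite{Zhivotovskiy,AZ} for bounds in terms of the effective rank. These results do not describe the fluctuations. The alternative approach to (\ref{KL2}) due to Adamczak \cite{Adamczak} requires the convex concentration property. A direct use of the Efron--Stein inequality leads to $\sup_{\|u\|\le1}\sum_j\langle X_j,u\rangle^4$, which is at least $\|X_1\|^4$. Hence it cannot give the scale $\|\Sigma\|/\sqrt n$ beyond $\rr\asymp\sqrt n$.

The second kind identifies the spectral edges in special models. For linear images of vectors with independent coordinates, see \cite{BY,BS,KY}. Under regularity assumptions on the spectrum, the local laws of \cite{KY} are more precise than our bounds. Han \cite{Han} obtained dimension free bounds with sharp constants in the Gaussian case. Chafa\"\i{} and Tikhomirov \cite{CT} proved convergence to the Marchenko--Pastur edges for isotropic vectors under a concentration condition on the norms of all high-dimensional projections. In these models, $q_G(X)$ is close to its mean, and the answer depends only on $\Sigma$.

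The third kind is the theory of sharp matrix concentration \cite{BBvH,BvH}, which applies to general sums of independent matrices. Its error terms depend on the dimension. For $\|X\|^2\lesssim\tr(\Sigma)$, the comparison with a Gaussian matrix in \cite{BvH} involves the term $\|\Sigma\|(\rr\log d/n)^{2/3}$, which does not vanish when $\rr$ is proportional to $n$.

We will use only the following assumptions on the distribution.

\begin{definition}
The vector $X$ satisfies condition $(M_{p,L})$ if $\|\langle\cdot,u\rangle\|_{L_p}\le L\langle\Sigma u,u\rangle^{1/2}$ for all $u\in\mathbb H$. It is $K$-subgaussian if $\E e^{\langle X,u\rangle}\le e^{K^2\langle\Sigma u,u\rangle/2}$ for all $u\in\mathbb H$.
\end{definition}

The second condition is equivalent, up to constants, to the one in \cite{KL}. It implies $(M_{16,L})$ with $L$ a numerical multiple of $K$.

\begin{theorem}\label{main}
Let $X$ be $K$-subgaussian and $\gamma=1/2$. There are constants $c,C>0$, depending only on $K$, such that the following statements hold for all $t\ge1$.

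(i) If $\tr(\Sigma)\le c\,n\,e_n(P)$, then with probability at least $1-e^{-t}$
$$
\Bigl|\|\hat\Sigma-\Sigma\|-e_n(P)\Bigr|\le C\|\Sigma\|\Bigl(\sqrt{\frac tn}\vee\frac tn\Bigr).
$$

(ii) If $\rr\le cn$ and $B$ is self-adjoint with $\|B\|\le\|\Sigma\|/4$, then with probability at least $1-e^{-t}$
$$
\Bigl|\lmax(B+\hat\Sigma)-\Lambda_+(B)\Bigr|\le C\|\Sigma\|\Bigl(\sqrt{\frac tn}\vee\frac tn\Bigr).
$$
\end{theorem}

The assumption in (i) says that a typical summand $n^{-1}X_j\otimes X_j$ is small compared with the error itself. By (\ref{order}), it holds if $\tr(\Sigma)^2\le c^2nV$. This reduces to $\rr\le c'n$ whenever $V\gtrsim\|\Sigma\|\tr(\Sigma)$. That is the case, for instance, if $X$ is Gaussian, or if $\|X\|^2\gtrsim\tr(\Sigma)$ outside an event of sufficiently small constant probability.

By integrating the tail bound, $e_n(P)$ can be replaced with $\E\|\hat\Sigma-\Sigma\|$. Finite-dimensional approximation then gives (\ref{KL2}) for subgaussian vectors in a separable Hilbert space, provided that $\tr(\Sigma)^2<c^2nV$.

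The assumption in (i) cannot be replaced with $\rr=o(n)$. Let $\sqrt n\ll r\ll n$, and let $\varepsilon_0,\dots,\varepsilon_D$ be independent random signs. Independently, let $\xi=2$ with probability $1/n$ and $\xi=1$ otherwise. Let $X$ be equal, with probability $1/2$ each, to
$$
(\sqrt2\,\varepsilon_0,0,\dots,0)\qquad\text{or}\qquad\xi\sqrt{2r/D}\,(0,\varepsilon_1,\dots,\varepsilon_D).
$$
This vector is $\sqrt8$-subgaussian and, for large $D$, we have $\|\Sigma\|=1$ and $\rr\asymp r$. The operator $\hat\Sigma-\Sigma$ has two diagonal blocks, and the first one is $O_{\PP}(n^{-1/2})$. As $D\to\infty$, the observations of the second type become orthogonal. Hence $\|\hat\Sigma-\Sigma\|$ is close to each of the values $2r/n$ and $8r/n$ with probability bounded away from zero. Its fluctuations are of order $r/n\gg n^{-1/2}$.

Theorem \ref{main} follows from two more general results, in which $B$ is arbitrary and $\gamma$ may be close to $1$. For $G\succ0$, let $\Delta(G)\ge0$ be the difference between the value of the objective of (\ref{Lambda}) at $G$ and the infimum $\Lambda_\sigma(B)$.

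\begin{theorem}\label{location}
Let $X$ satisfy $(M_{p,L})$ with $p>8$. Let $0<\gamma_0<\gamma<1$, $\kappa>0$ and $\alpha\in(0,1)$. There is a constant $C$, depending only on $p,L,\gamma_0,\gamma,\kappa,\alpha$, with the following property. Let $B$ be self-adjoint, let $\sigma=\pm1$, and let $G_*\succ0$ satisfy $\tr(\Sigma G_*)\le\kappa$. Put $\beta:=\PP\{q_{G_*}(X)>\gamma_0\}$ if $\sigma=+1$, and $\beta:=0$ if $\sigma=-1$. Then, with probability at least $1-\alpha-Cn\beta$,
$$
\Bigl|\lmax(B+\sigma\hat\Sigma)-\Lambda_\sigma(B)\Bigr|\le\Delta(G_*)+C\frac{\|\Sigma\|}{\sqrt n}.
$$
\end{theorem}

\begin{theorem}\label{tails}
Let $X$ be $K$-subgaussian, and let $B,\sigma,G_*,\kappa$ be as in Theorem \ref{location}. If $\sigma=+1$, assume that $K^2\kappa<\gamma$. There is a constant $C=C(K,\kappa,\gamma)$ such that, for all $t\ge1$, with probability at least $1-e^{-t}$,
$$
-C\Delta(G_*)-C\delta_n(t)\le\lmax(B+\sigma\hat\Sigma)-\Lambda_\sigma(B)\le\Delta(G_*)+C\delta_n(t),
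$$
where $\delta_n(t):=\|\Sigma\|\bigl(\sqrt{t/n}\vee t/n\bigr)$.
\end{theorem}

Formula (\ref{Lambda}) is modeled on Lehner's formula \cite{Lehner} for the norm of an operator-valued semicircular element. The semicircular law is replaced here with an operator-valued free compound Poisson law \cite{Speicher}. No free probability is used in the proofs.

The proofs of Theorems \ref{location} and \ref{tails} occupy Sections 3 and 4. We first show how to verify their assumptions and derive some consequences. In all proofs we assume, by rescaling, that $\|\Sigma\|=1$. Write $\psi=\psi_\sigma$ and, for $m\ge0$ and self-adjoint $A$, put
$$
\cS(G):=\E\,\psi(q_G(X))\,X\otimes X,\qquad M_{m,A}(G):=A+G^{-1}+m\cS(G).
$$
Then $n\Lambda_\sigma(B)=\inf_G\lmax(M_{n,nB}(G))$. The function $\psi$ is increasing and Lipschitz, so $\cS$ is nondecreasing on the cone $G\succeq0$. Under $(M_{p,L})$, the inequalities of Minkowski and Cauchy--Schwarz give
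\begin{equation}\label{mom}
\|q_G\|_{L_{p/2}}\le L^2\tr(\Sigma G)\quad(G\succeq0),
\end{equation}
\begin{equation}\label{weak}
\bigl\|\Sigma^{-1/2}\,\E[f(X)X\otimes X]\,\Sigma^{-1/2}\bigr\|\le L^2\|f\|_{L_2}.
\end{equation}
For each $x$, the function $U\mapsto\psi(q_{U^{-1}}(x))$ is convex on $U\succ0$. For $\sigma=+1$, it is an increasing convex function of a convex function. For $\sigma=-1$, use the identity $(1+q_{U^{-1}}(x))^{-1}=\min_u\{(1-\langle x,u\rangle)^2+\langle Uu,u\rangle\}$.

\begin{lemma}\label{solution}
Let $m>0$, $\bar G\succ0$ and $M_{m,A}(\bar G)\prec\theta$. Then there exists $G$ such that $0\prec G\preceq\bar G$, $M_{m,A}(G)=\theta$, and
$$
\sqrt m\,|G|\le\begin{cases}1,&\sigma=+1,\\ 1+L^2\tr(\Sigma G),&\sigma=-1.\end{cases}
$$
\end{lemma}

\begin{proof}
Define
\begin{equation}\label{iter}
G^{(0)}:=0,\qquad U^{(j+1)}:=\theta-A-m\cS(G^{(j)}),\qquad G^{(j+1)}:=(U^{(j+1)})^{-1}.
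\end{equation}
By induction, $U^{(j+1)}\succ\bar G^{-1}$ and $G^{(j)}\preceq G^{(j+1)}\preceq\bar G$. The limit $G$ satisfies $M_{m,A}(G)=\theta$. Moreover,
$$
Y:=G^{-1}-\bar G^{-1}\succ m(\cS(\bar G)-\cS(G))\succeq0.
$$
Consider the order preserving linear map
$$
\mathcal T(H):=m\,\E\,\psi'(q_G(X))\,q_{GHG}(X)\,X\otimes X
$$
on self-adjoint operators. By convexity in the variable $G^{-1}$, we have $\psi(q_{\bar G})-\psi(q_G)\ge\psi'(q_G)q_{GYG}$. Hence $\mathcal T(Y)\preceq Y$. Since $Y\succ0$, the powers of $\mathcal T$ are bounded, and its eigenvalues do not exceed $1$.

The map $\mathcal T$ is self-adjoint for the inner product $\tr(GHGH')$. Evaluating its quadratic form at $H=\Sigma$, we get $m\,\E\,\psi'(q_G)q_{G\Sigma G}^2\le|G|^2$. On the other hand, $\E\,q_{G\Sigma G}=|G|^2$. The Cauchy--Schwarz inequality now gives $m|G|^2\le\E[1/\psi'(q_G)]$. It remains to use $\psi_+'\ge1$, the identity $1/\psi_-'(q)=(1+q)^2$, and (\ref{mom}).
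\end{proof}

\begin{lemma}\label{trace}
Let $\sigma=+1$, $\gamma=1/2$ and $\theta>n\Lambda_+(B)$. Let $G$ be a solution of $M_{n,nB}(G)=\theta$ provided by Lemma \ref{solution}. The following bounds hold with constants depending only on $L$.

(i) If $B=-\Sigma$, then $\tr(\Sigma G)\lesssim\tr(\Sigma)/\theta$.

(ii) If $\|B\|\le\|\Sigma\|/4$ and $\rr\le cn$, then $\tr(\Sigma G)\lesssim\sqrt{\rr/n}$.
\end{lemma}

\begin{proof}
Put $r:=\tr(\Sigma)$ and $g:=\tr(\Sigma G)$.

(i) Let $D:=\cS(G)-\Sigma\succeq0$. Then $G^{-1}=\theta-nD$, so $nD\preceq\theta$ and $\theta G=I+nGD$. By (\ref{mom}) and (\ref{weak}), $D\preceq Cg\Sigma$, which implies $D\Sigma^{-1}D\preceq CgD$. Therefore
$$
\theta g=r+n\tr(\Sigma GD)\le r+n|G|\bigl(\tr(\Sigma D\Sigma^{-1}D)\bigr)^{1/2}\le r+\sqrt{C\,\theta g\,r}.
$$
It follows that $\theta g\lesssim r$.

(ii) Since $\cS(G)\succeq\Sigma$, we have $\theta\ge3n/4$. Thus $R:=(\theta-nB)^{-1}$ satisfies $0\prec R\preceq2/n$ and $|R|\le2\sqrt r/n$. The identity $G=R+nG\cS(G)R$, together with (\ref{mom}) and (\ref{weak}), gives
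$$
g\le2r/n+Cn|G|(1+g)|R|\le2r/n+2C(1+g)\sqrt{r/n}.
$$
This proves the claim when $r/n$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take for $G_*$ the operator of Lemma \ref{trace} with $\theta=n\Lambda_+(B)+1$, where $B=-\Sigma$ in part (i). Then $\Delta(G_*)=1/n$ and, for small $c$, we have $\tr(\Sigma G_*)\le\kappa:=1/(4K^2)$. Theorem \ref{tails} gives (ii). It also gives (i) with $\lmax(\hat\Sigma-\Sigma)$ in place of the norm.

Finally, $1+\psi_-\le\psi_+-1$. So, for $\sigma=-1$ and $B=\Sigma$, the objective of (\ref{Lambda}) at the same $G_*$ is at most $e_n(P)+1/n$. The upper bound of Theorem \ref{tails} yields $\lmax(\Sigma-\hat\Sigma)\le e_n(P)+C\delta_n(t)$. A union bound and an adjustment of $C$ complete the proof.
\end{proof}

The next corollary deals with heavy tails. Its last part shows that the Bai--Yin law holds, at the rate $n^{-1/2}$, for every isotropic distribution on the sphere that satisfies the moment condition. In contrast to \cite{CT}, the norms of projections of $X$ need not concentrate.

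\begin{corollary}
Let $X$ satisfy $(M_{p,L})$ with $p>8$, and let $\alpha\in(0,1)$. The following statements hold with $C$ depending only on $p,L,\alpha$ and, in (iii), on $y_1$.

(i) With probability at least $1-\alpha-Cn\bigl(\tr(\Sigma)/(ne_n(P))\bigr)^{p/2}$,
$$
\bigl|\|\hat\Sigma-\Sigma\|-e_n(P)\bigr|\le C\|\Sigma\|/\sqrt n.
$$

(ii) If $d\le n/(4L^4)$, then with probability at least $1-\alpha$
$$
\Bigl|\lmin(\hat\Sigma)-\sup_{G\succ0}\lmin\Bigl(\E\frac{X\otimes X}{1+\langle GX,X\rangle}-(nG)^{-1}\Bigr)\Bigr|\le C\frac{\|\Sigma\|}{\sqrt n}.
$$

(iii) Suppose that $\Sigma=I$, $\|X\|^2=d$ a.s., and $y:=d/n\le y_1$. With probability at least $1-\alpha$, we have $|\lmax(\hat\Sigma)-(1+\sqrt y)^2|\le C/\sqrt n$. If $y_1<1$, the same holds for $|\lmin(\hat\Sigma)-(1-\sqrt y)^2|$.
\end{corollary}

\begin{proof}
(i) We may assume that $\tr(\Sigma)\le ne_n(P)$. Repeat the proof of Theorem \ref{main}, using Theorem \ref{location} with $\gamma_0=1/4$. By (\ref{mom}), $\beta\le(4L^2\tr(\Sigma G_*))^{p/2}$.

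(ii) Take $\sigma=-1$, $B=0$, and $G_*$ from Lemma \ref{solution} with $\theta=n\Lambda_-(0)+1$. Then $\tr(\Sigma G_*)\le\sqrt d\,|G_*|\le\sqrt{d/n}\,(1+L^2\tr(\Sigma G_*))$, so $\tr(\Sigma G_*)\le1$. Apply Theorem \ref{location}.

(iii) Take $B=0$, $q:=\sqrt y/(1+\sigma\sqrt y)$ and $G_*:=(q/d)I$. Choose $\gamma>\gamma_0:=\sqrt{y_1}/(1+\sqrt{y_1})$. Then $\beta=0$ and $M_{n,0}(G_*)=n\sigma(1+\sigma\sqrt y)^2I$. The convex function $U\mapsto\tr M_{n,0}(U^{-1})$ has gradient $(1-\psi'(q)q^2/y)I=0$ at $G_*^{-1}$. Since $\lmax\ge d^{-1}\tr$, we get $\Delta(G_*)=0$. Apply Theorem \ref{location}.
\end{proof}

The freedom in the choice of $B$ also gives information on the first empirical principal component, with no assumption on the spectral gap.

\begin{corollary}
Under the assumptions of Theorem \ref{main}(ii), let $\hat u$ be a unit eigenvector of $\hat\Sigma$ for its largest eigenvalue. For all $t\ge1$, with probability at least $1-e^{-t}$,
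$$
\Lambda_+(0)-\Lambda_+(-B)-C\delta_n(t)\le\langle B\hat u,\hat u\rangle\le\Lambda_+(B)-\Lambda_+(0)+C\delta_n(t).
$$
\end{corollary}

\begin{proof}
Use $\lmax(\hat\Sigma\pm B)\ge\lmax(\hat\Sigma)\pm\langle B\hat u,\hat u\rangle$, and apply Theorem \ref{main}(ii) to $0$, $B$ and $-B$.
\end{proof}

\section{Proof of the formula for the spectral edges}

In this section we prove Theorem \ref{location}. The observations will arrive at the times of a Poisson process. When the remaining time is $m$, the operator $A$ in $M_{m,A}$ contains the observations already made, and $m\cS(G)$ stands for those still to come. We will show that the value of the variational problem changes by $O(\sqrt m)$ over a time interval whose length is a small fraction of $m$. For the upper bound, we move a single feasible point along a martingale flow. For the lower bound, we move a whole curve that certifies the absence of feasible points.

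Following a resolvent under rank one updates is the idea of the barrier method \cite{BSS,SV}. Our barrier is operator-valued, and its motion is a Poisson analogue of the random characteristics of \cite{vSW}. The comparison in Lemma \ref{slide} is in the spirit of the sliding method \cite{BN}.

Unless stated otherwise, the constants in this section depend only on $p,L,\gamma_0,\gamma,\kappa$. For $G\succeq0$, define
$$
\rho(G):=\|(q_G-q_{G_*})_+\|_{L_4}.
$$
The function $\rho$ is nondecreasing, and
\begin{equation}\label{rho}
|\rho(G)-\rho(G')|\le\|q_{G-G'}\|_{L_4},\qquad\tr(\Sigma G)\le\kappa+\rho(G).
\end{equation}
In particular, its sublevel sets are bounded. Let $a_*:=L^2\kappa+3$ and, for $0\le a\le a_*$ and $m\ge0$, put
$$
F_m^a(A):=\inf\bigl\{\lmax(M_{m,A}(G)):\ G\succ0,\ \rho(G)\le a\bigr\}.
$$
This quantity is nonincreasing in $a$, and it is continuous and nondecreasing in $A$. By (\ref{mom}) and (\ref{weak}),
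\begin{equation}\label{lip}
\|\cS(G)-\cS(G')\|\lesssim\|q_{G-G'}\|_{L_2},\qquad|F_m^a(A)-F_{m'}^a(A)|\lesssim|m-m'|.
\end{equation}

By a \emph{path} we mean a continuous family $(G_\tau)_{0\le\tau\le1}$ with $G_0=0$ and $G_\tau\succ0$ for $\tau>0$. A path is \emph{increasing} if it is nondecreasing in the operator order. The next two lemmas show that lower bounds on $F_m^a$ can be certified by paths.

\begin{lemma}\label{path}
If $a>0$ and $\theta<F_m^a(A)$, then there is an increasing path with $\rho(G_1)=a$ and $M_{m,A}(G_\tau)\succeq\theta$ for all $\tau>0$.
\end{lemma}

\begin{proof}
Run the iteration (\ref{iter}) for as long as $U^{(j)}\succ0$. The sequence $U^{(j)}$ is nonincreasing. Let $U$ travel along $U^{(1)}+z$, with $z$ decreasing from $+\infty$ to $0$, and then along the segments $[U^{(1)},U^{(2)}]$, $[U^{(2)},U^{(3)}],\dots$. While $U\succ0$, the operator $G=U^{-1}$ increases continuously from $0$. On the piece that ends at $U^{(j+1)}$, we have $U\succeq U^{(j+1)}$ and $G\succeq G^{(j)}$. Hence
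$$
M_{m,A}(G)\succeq A+U^{(j+1)}+m\cS(G^{(j)})=\theta.
$$
Stop when $\rho(G)$ reaches $a$. This must happen. Otherwise $G$ would stay bounded, all the $G^{(j)}$ would be defined, and their limit would satisfy $M_{m,A}(G)=\theta$ and $\rho(G)\le a$. That contradicts $\theta<F_m^a(A)$.
\end{proof}

\begin{lemma}\label{slide}
Let $(R_\tau)$ be a path, not necessarily increasing, with $M_{m,A}(R_\tau)\succeq\theta$ for all $\tau>0$. If $G\succ0$ and $M_{m,A}(G)\prec\theta$, then $R_1\prec G$.
\end{lemma}

\begin{proof}
Suppose that $R_\tau\prec G$ fails for some $\tau$, and take the first such $\tau$. Then $\tau>0$ and $R_\tau\preceq G$. Consequently,
$$
R_\tau^{-1}-G^{-1}=M_{m,A}(R_\tau)-M_{m,A}(G)+m(\cS(G)-\cS(R_\tau))\succ0.
$$
So $R_\tau\prec G$, a contradiction.
\end{proof}

Let $N(v)$, $v\ge0$, be a Poisson process of rate one, independent of the sequence $(X_i)$. Put
$$
S_v:=\sum_{i\le N(v)}X_i\otimes X_i,\qquad h(G,x):=\psi(q_G(x))\,Gx\otimes Gx.
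$$
For $G\succ0$ or $G=0$, define a process $G(v)$ with $G(0)=G$, up to a possible explosion time, as follows. At the $i$-th jump time $v_i$ of $N$, it jumps by $h(G(v_i-),X_i)$. Between the jumps, it solves
$$
\frac{d}{dv}G(v)=-\int h(G(v),x)\,P(dx)=-G(v)\cS(G(v))G(v).
$$
The vector field and the jump maps are locally Lipschitz.

Suppose that $G\succ0$. Since $1+q\psi(q)>0$, the jumps preserve positive definiteness. Between the jumps, the derivative of $G(v)^{-1}$ is $\cS(G(v))$. Thus $G(v)\succ0$ until explosion and, by the Sherman--Morrison formula,
$$
G(v)^{-1}=G^{-1}+\int_0^v\cS(G(w))\,dw-\sum_{i\le N(v)}\chi_i\,X_i\otimes X_i,\qquad\chi_i:=\frac{\psi(q_i)}{1+q_i\psi(q_i)},
$$
where $q_i:=q_{G(v_i-)}(X_i)$. We have $\chi_i=\sigma$ if $\sigma=-1$ or $q_i\le\gamma$. In the remaining case $\chi_i\le\sigma$, because $(1-q)\psi_+(q)\le1$ for all $q\ge0$. For $s\le m$, it follows that
\begin{align}
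M_{m-s,\,A+\sigma S_s}(G(s))&=M_{m,A}(G)+\sum_{i\le N(s)}(\sigma-\chi_i)X_i\otimes X_i\nonumber\\
&\quad+\int_0^s\bigl(\cS(G(v))-\cS(G)\bigr)dv+(m-s)\bigl(\cS(G(s))-\cS(G)\bigr).\label{identity}
\end{align}

The main probabilistic step is to control the last two terms, uniformly along a path. Denote
$$
\cN(H):=\bigl(|H|^4+\|q_H\|_{L_4}^4\bigr)^{1/4},\qquad k:=\frac{4p}{p+8}\in(2,4),\qquad\pi(m,s):=\frac{s^2}{m^2}+\frac{s}{m^{k/2}}.
$$

\begin{lemma}\label{flow}
Let $m\ge1$ and $s>0$. Let $(G_\tau)$ be an increasing path with $m|G_1|^2+\tr(\Sigma G_1)\le C_1$. With probability at least $1-C\pi(m,s)$, where $C$ also depends on $C_1$, none of the processes $G_\tau(\cdot)$ explodes on $[0,s]$, the family $(G_\tau(s))$ is a path, and
$$
\cN(G_\tau(v)-G_\tau)\le m^{-1/2}\qquad\text{for all }\tau\in[0,1],\ v\in[0,s].
$$
\end{lemma}

\begin{proof}
Put $\omega(\tau):=m|G_\tau|^2+\tr(\Sigma G_\tau)$. Since the path is increasing, for $\tau<\tau'$,
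\begin{equation}\label{holder}
m|G_{\tau'}-G_\tau|^2+\tr\bigl(\Sigma(G_{\tau'}-G_\tau)\bigr)\le\omega(\tau')-\omega(\tau).
\end{equation}
We can therefore use $\omega/\omega(1)$ as the parameter, and assume that the right hand side is at most $C_1(\tau'-\tau)$.

Fix an integer $J\ge1$, and restrict $\tau$ for now to the multiples of $2^{-J}$. For a function $f$ of $\tau$ with values in a normed space, define the seminorm $[f]$ by
$$
[f]^4:=\sum_{l=0}^J2^{l/2}\sum_{j=1}^{2^l}\bigl\|f(j2^{-l})-f((j-1)2^{-l})\bigr\|^4.
$$
The dyadic expansion of $\tau$ shows that $\max_\tau\|f(\tau)-f(0)\|\le c_0[f]$, where $c_0:=\sum_{l\ge0}2^{-l/8}$. For any bounded bilinear product, we have
$$
[ff']\lesssim[f]\max_\tau\|f'(\tau)\|+[f']\max_\tau\|f(\tau)\|.
$$
Operator-valued functions will be measured in the norm $\cN$. Let
$$
H(v):=(G_\tau(v)-G_\tau)_\tau,\qquad\epsilon:=m^{-1/2}/c_0,\qquad\zeta:=\inf\{v:[H(v)]\ge\epsilon\}.
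$$
Note that $H(v)$ vanishes at $\tau=0$. There is no explosion before time $\zeta$.

\emph{The size of a jump.} Fix a realization and a time $v<\zeta$. Consider the following functions of $\tau$, all of which vanish at $\tau=0$:
$$
Q_x(\tau):=q_{G_\tau(v)}(x),\qquad Y_x(\tau):=\Sigma^{1/2}G_\tau(v)x,\qquad h_x(\tau):=h(G_\tau(v),x).
$$
Since $p\ge8$, we have $\cN(u\otimes u'+u'\otimes u)\lesssim\|\Sigma^{1/2}u\|\,\|\Sigma^{1/2}u'\|$. Since $\psi$ is Lipschitz, the product rule gives
$$
[h_x]\lesssim(1+[Q_x])\,[Y_x]^2.
$$
Let $D_{l,j}$ be the dyadic increments of $\tau\mapsto G_\tau(v)=G_\tau+H(v)_\tau$. By (\ref{holder}), (\ref{mom}) and the bound $[H(v)]<\epsilon$,
$$
\sum_{l,j}2^{l/2}|D_{l,j}|^4\lesssim\epsilon^4,\qquad\sum_{l,j}2^{l/2}\|q_{D_{l,j}}\|_{L_4}^4\lesssim1.
$$
The second bound says that the function $x\mapsto[Q_x]$ has $L_4$-norm $\lesssim1$. Next, $\|\Sigma^{1/2}D_{l,j}x\|^2=q_{D_{l,j}\Sigma D_{l,j}}(x)$, and by (\ref{mom}) this function has $L_{p/2}$-norm at most $L^2|D_{l,j}|^2$. The first bound and the triangle inequality in $L_{p/4}$ now show that $x\mapsto[Y_x]^2$ has $L_{p/2}$-norm $\lesssim\epsilon^2$. Since $1/k=1/4+2/p$, H\"older's inequality yields
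\begin{equation}\label{jump}
\Bigl(\int[h_x]^k\,P(dx)\Bigr)^{1/k}\lesssim\epsilon^2.
\end{equation}

\emph{The exit probability.} The function $\Phi(H):=[H]^4$ is an integral of fourth powers of Euclidean seminorms. Therefore $|\Phi'(H)h|\le4[H]^3[h]$ and
$$
\Phi(H+h)-\Phi(H)-\Phi'(H)h\lesssim[H]^2[h]^2+[h]^4.
$$
Put $\bar\Phi:=\Phi\wedge\epsilon^4$. If $[H]<\epsilon$, then
\begin{equation}\label{taylor}
\bar\Phi(H+h)-\Phi(H)-\Phi'(H)h\lesssim[H]^2[h]^2+\epsilon^{4-k}[h]^k.
\end{equation}
For $[h]\le\epsilon$, this follows from the previous bound. For $[h]>\epsilon$, the left hand side is at most $\epsilon^4+4\epsilon^3[h]$.

Let $b(v):=\E\,\bar\Phi(H(v\wedge\zeta))$ and $b^*:=\sup_{v\le s}b(v)$. By the compensation formula for the Poisson process,
$$
b(v)=\E\int_0^{v\wedge\zeta}\!\!\int\Bigl(\bar\Phi(H+h_x)-\Phi(H)-\Phi'(H)h_x\Bigr)P(dx)\,dw,
$$
where $H$ and $h_x$ are evaluated at time $w$. Now (\ref{jump}), (\ref{taylor}) and the Cauchy--Schwarz inequality give $b^*\lesssim s\epsilon^4\sqrt{b^*}+s\epsilon^{4+k}$. Hence $b^*\lesssim s^2\epsilon^8+s\epsilon^{4+k}$, and
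$$
\PP\{\zeta\le s\}\le b^*/\epsilon^4\lesssim\pi(m,s).
$$

This bound does not depend on $J$, and the events $\{\zeta>s\}$ decrease with $J$. On their intersection, the required estimate holds for all dyadic $\tau$. The corresponding trajectories lie in a bounded set, on which the vector field and the finitely many jump maps are Lipschitz. By Gronwall's inequality, these trajectories depend on their initial values in a Lipschitz way. Passing to the limit along dyadic $\tau$ proves all the assertions.
\end{proof}

We can now estimate the change in $F$ over one time interval.

\begin{lemma}\label{block}
Let $A$ be a nonrandom self-adjoint operator, let $m\ge1$ and $0<s\le m/2$, and put $\mu:=m^{-1/2}$.

(i) If $0\le a\le1$, then with probability at least $1-C\pi(m,s)-s\beta-Cs(a+\mu)^4$
$$
F_{m-s}^{a+\mu}(A+\sigma S_s)\le F_m^a(A)+C\sqrt m.
$$

(ii) If $2\le a\le a_*$, then with probability at least $1-C\pi(m,s)$
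$$
F_{m-s}^{a-2\mu}(A+\sigma S_s)\ge F_m^a(A)-C\sqrt m.
$$
\end{lemma}

\begin{proof}
Let $C_0:=1+L^2(\kappa+a_*)$.

(i) By Lemma \ref{solution}, there is $G\succ0$ with $M_{m,A}(G)=F_m^a(A)+1$, $\rho(G)\le a$ and $\sqrt m|G|\le C_0$. Apply Lemma \ref{flow} to the path $\tau G$. On the event of that lemma, $\rho(G(v))\le a+\mu$ for all $v\le s$. By (\ref{lip}), the last two terms of (\ref{identity}) have norm $\lesssim\sqrt m$.

The sum in (\ref{identity}) vanishes unless $\sigma=+1$ and some $q_i$ exceeds $\gamma$. If $\sigma=+1$, then every $G'$ with $\rho(G')\le a+\mu$ satisfies
$$
\PP\{q_{G'}(X)>\gamma\}\le\beta+(a+\mu)^4/(\gamma-\gamma_0)^4.
$$
So the expected number of $i\le N(s)$ with $\rho(G(v_i-))\le a+\mu$ and $q_i>\gamma$ is at most $s\beta+Cs(a+\mu)^4$. The claim follows by using $G(s)$ in the definition of $F_{m-s}^{a+\mu}$.

(ii) Take the path of Lemma \ref{path} with $\theta=F_m^a(A)-1$. If $\sqrt m|G_\tau|$ reaches $2C_0+2$, stop the path at that point. After reparametrization, the path satisfies the assumptions of Lemma \ref{flow}, and
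\begin{equation}\label{either}
\rho(G_1)=a\qquad\text{or}\qquad\sqrt m\,|G_1|=2C_0+2.
\end{equation}
Work on the event of Lemma \ref{flow}, and put $A':=A+\sigma S_s$ and $R_\tau:=G_\tau(s)$. The sum in (\ref{identity}) is nonnegative. Therefore
$$
M_{m-s,A'}(R_\tau)\succeq\theta':=\theta-C\sqrt m\qquad\text{for all }\tau>0.
$$
Suppose that $F_{m-s}^{a-2\mu}(A')<\theta'$. Lemma \ref{solution}, applied at an intermediate level, gives $G\succ0$ with $M_{m-s,A'}(G)\prec\theta'$, $\rho(G)\le a-2\mu$ and $\sqrt{m-s}\,|G|\le C_0$. By Lemma \ref{slide}, $R_1\prec G$. Since $\cN(R_1-G_1)\le\mu$, we get
$$
\rho(G_1)\le a-\mu,\qquad\sqrt m\,|G_1|\le\sqrt2\,C_0+1.
$$
This contradicts (\ref{either}).
\end{proof}

It remains to sum the errors and return to a sample of fixed size. Write $\Lambda:=\Lambda_\sigma(B)$, $\Delta:=\Delta(G_*)$ and $W:=n(B+\sigma\hat\Sigma)$.

\begin{lemma}\label{sum}
For $\alpha,\delta\in(0,1)$, there is a constant $C$, which also depends on $\alpha$ and $\delta$, such that with probability at least $1-\alpha-Cn\beta$
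$$
F_0^\delta(W)<n(\Lambda+\Delta)+C\sqrt n,\qquad F_0^{a_*-1}(W)\ge n\Lambda-C\sqrt n.
$$
\end{lemma}

\begin{proof}
Let $\eta\in(0,1/2)$ and $T:=T_0\sqrt n$, where $\eta$ and $T_0\ge1$ will be chosen below. Let $\nu$ be either $n+T$ or $(n-T)_+$. Define
$$
m_0:=\nu+T,\qquad m_{j+1}:=\bigl(m_j-\eta\,m_j(m_j/m_0)^{1/8}\bigr)\vee T,
$$
and stop at the first index $\ell$ with $m_\ell=T$. Put $s_j:=m_j-m_{j+1}$ and $a_j:=\sum_{i<j}m_i^{-1/2}$. Then
$$
\sum_{j<\ell}s_j=\nu,\qquad|m_0-n|\le2T,\qquad m_0\le3T^2.
$$
The number of indices $j$ with $2^{-i-1}<m_j/m_0\le2^{-i}$ is $\lesssim2^{i/8}/\eta$. Summing geometric series, we obtain
$$
\sum_{j<\ell}\sqrt{m_j}\lesssim\frac T\eta,\qquad\sum_{j<\ell}\frac{s_j^2}{m_j^2}\lesssim\eta,\qquad a_{j+1}\lesssim\frac{T^{1/4}}{\eta\,m_j^{5/8}}\le\frac1{\eta\,T^{3/8}}.
$$
Comparison with integrals over $[T,\infty)$ then gives
$$
\sum_{j<\ell}s_jm_j^{-k/2}\lesssim T^{1-k/2},\qquad\sum_{j<\ell}s_ja_{j+1}^4\lesssim\eta^{-4}T^{-1/2}.
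$$
We first choose $\eta$ small, and then $T_0$ large, depending on $\alpha$ and $\delta$. In particular, we require that $2a_\ell\le\delta$.

Apply Lemma \ref{block} on consecutive time intervals of lengths $s_0,\dots,s_{\ell-1}$, conditionally on the past. On the $j$-th interval, use $m=m_j$, with $a=a_j$ in part (i) and $a=a_*-2a_j$ in part (ii). Then use (\ref{lip}) to replace the initial time $m_0$ with $n$ and the final time $T$ with $0$. With probability at least $1-\alpha/3-\nu\beta$, we get
\begin{align*}
F_0^\delta(nB+\sigma S_\nu)&\le F_n^0(nB)+C\sqrt n\le n(\Lambda+\Delta)+C\sqrt n,\\
F_0^{a_*-1}(nB+\sigma S_\nu)&\ge F_n^{a_*}(nB)-C\sqrt n\ge n\Lambda-C\sqrt n.
\end{align*}
Here we used that $\rho(G_*)=0$.

By Chebyshev's inequality, for large $T_0$ we have $N((n-T)_+)\le n\le N(n+T)$ with probability at least $1-\alpha/3$. On this event, $W$ lies between the two operators $nB+\sigma S_\nu$ that correspond to the two choices of $\nu$. The lemma follows from the monotonicity of $F_0^a$.
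\end{proof}

To complete the proof of Theorem \ref{location}, work on the event of Lemma \ref{sum} and put $z_1:=n(\Lambda+\Delta)+C\sqrt n$. There is $G\succ0$ with $\rho(G)\le\delta$ and $W+G^{-1}\prec z_1$. Hence
\begin{equation}\label{resolvent}
\lmax(W)<z_1,\qquad\rho\bigl((z_1-W)^{-1}\bigr)\le\delta.
\end{equation}
The first inequality is the required upper bound.

For the lower bound, let $z_2:=(z_1+\lmax(W))/2$. Then $(z_2-W)^{-1}\preceq2(z_1-W)^{-1}$, and so
$$
\rho\bigl((z_2-W)^{-1}\bigr)\le\|q_{G_*}\|_{L_4}+2\delta\le a_*-1.
$$
It follows that $z_2\ge F_0^{a_*-1}(W)\ge n\Lambda-C\sqrt n$. Therefore
\begin{equation}\label{lower}
\lmax(W)=2z_2-z_1\ge n(\Lambda-\Delta)-3C\sqrt n.
\end{equation}
Taking $\delta=1/2$ and dividing by $n$ proves the theorem. \qed

\section{Proof of the concentration inequality}

We now prove Theorem \ref{tails}. One observation can have a large effect on $\lmax(W)$. We will place $\lmax(W)$ between two random variables on which each observation has an effect of order one, and use Section 3 to compare their means.

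We need the following inequality of Hsu, Kakade and Zhang \cite{HKZ}: if $X$ is $K$-subgaussian, $G\succeq0$ and $t>0$, then
\begin{equation}\label{HKZ}
\PP\Bigl\{q_G(X)>K^2\Bigl(\tr(\Sigma G)+2|G|\sqrt t+2\|\Sigma^{1/2}G\Sigma^{1/2}\|\,t\Bigr)\Bigr\}\le e^{-t}.
\end{equation}
Choose $\delta\in(0,1)$ and put $\kappa_1:=\kappa+\delta$ and $\kappa_2:=\kappa+2\delta$. If $\sigma=+1$, take $\delta$ so small that $K^2\kappa_2<\gamma$. For $i=1,2$, let $u_i(A)$ be the unique $z>\lmax(A)$ such that $\tr(\Sigma(z-A)^{-1})=\kappa_i$. Equivalently,
\begin{equation}\label{soft}
u_i(A)=\inf\bigl\{\lmax(A+G^{-1}):\ G\succ0,\ \tr(\Sigma G)\le\kappa_i\bigr\}.
\end{equation}
The function $u_i$ is nondecreasing, and it is convex because its epigraph is convex. Also $u_2\le u_1$. Since $(z-\lmax(A))\tr(\Sigma(z-A)^{-1})$ is nondecreasing in $z$, we have
\begin{equation}\label{sandwich}
u_2(A)-\frac{\kappa_1}{\delta}\bigl(u_1(A)-u_2(A)\bigr)\le\lmax(A)\le u_2(A).
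\end{equation}
The functions $u_i$ are weighted versions of the soft edges of Srivastava and Vershynin \cite{SV}, and the next lemma adapts their argument.

\begin{lemma}\label{influence}
There is a constant $C=C(K,\kappa,\gamma)$ such that, for every self-adjoint $A$ and $i=1,2$,
$$
\E\exp\bigl(|u_i(A+\sigma X\otimes X)-u_i(A)|/C\bigr)\le2.
$$
\end{lemma}

\begin{proof}
For $y\ge0$, let $R_y:=(u_i(A)+y-A)^{-1}$ and $\Pi_y:=R_y\Sigma R_y/\tr(\Sigma R_y^2)$. The operator $\Pi_y$ is nonnegative and has trace one. By (\ref{HKZ}), $q_{\Pi_y}(X)$ has an exponential tail, with constants depending only on $K$.

Let $\sigma=-1$. Implicit differentiation shows that $\Pi_0$ is the gradient of $u_i$ at $A$. By convexity, $0\le u_i(A)-u_i(A-X\otimes X)\le q_{\Pi_0}(X)$, and the claim follows.

Let $\sigma=+1$ and $y>0$. Note that $\kappa_i-\tr(\Sigma R_y)=y\tr(\Sigma R_0R_y)\ge y\tr(\Sigma R_y^2)$. If $q_{R_y}(X)\le\gamma$ and $q_{\Pi_y}(X)\le(1-\gamma)y$, then $R_y^{-1}-X\otimes X\succ0$ and
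$$
\tr\bigl(\Sigma(R_y^{-1}-X\otimes X)^{-1}\bigr)=\tr(\Sigma R_y)+\frac{q_{\Pi_y}(X)\tr(\Sigma R_y^2)}{1-q_{R_y}(X)}\le\kappa_i.
$$
Consequently,
$$
\PP\{u_i(A+X\otimes X)-u_i(A)>y\}\le\PP\{q_{R_y}(X)>\gamma\}+\PP\{q_{\Pi_y}(X)>(1-\gamma)y\}.
$$
We have $\tr(\Sigma R_y)\le\kappa_i$, $\|\Sigma^{1/2}R_y\Sigma^{1/2}\|\le1/y$ and $|R_y|^2\le\kappa_i/y$. Apply (\ref{HKZ}) with $t=cy$, where $c>0$ satisfies $K^2(\kappa_i+2\sqrt{c\kappa_i}+2c)\le\gamma$. It bounds the first probability on the right by $e^{-cy}$. The second one also decays exponentially in $y$.
\end{proof}

Let $Z_j:=u_i(W)-u_i(W-\sigma X_j\otimes X_j)$. The martingale differences of $u_i(W)$ are
$$
\E(Z_j\mid X_1,\dots,X_j)-\E(Z_j\mid X_1,\dots,X_{j-1}).
$$
Apply Lemma \ref{influence} conditionally on all the observations except $X_j$, and then use Jensen's inequality. This shows that the differences have uniformly bounded conditional exponential moments. By Bernstein's inequality for martingales, for all $t\ge1$, with probability at least $1-e^{-t}$,
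\begin{equation}\label{bern}
\max_{i=1,2}|u_i(W)-\E u_i(W)|\lesssim\sqrt{nt}\vee t.
\end{equation}

We claim that
\begin{equation}\label{means}
|\E u_i(W)-n\Lambda|\le n\Delta+C\sqrt n,\qquad i=1,2.
\end{equation}
Suppose first that $\sigma=+1$. By Lemma \ref{solution}, we can replace $G_*$ with a smaller operator satisfying $|G_*|\le n^{-1/2}$, at the cost of increasing $\Delta$ by $1/n$. Take $\gamma_0\in(K^2\kappa,\gamma)$. Then (\ref{HKZ}) gives $\beta\le e^{-c\sqrt n}$. If $\sigma=-1$, then $\beta=0$.

In both cases, for $n$ larger than a constant $n_0$, the event of Lemma \ref{sum} with $\alpha=1/4$ has probability at least $1/2$. On this event, (\ref{resolvent}) and (\ref{rho}) show that $\tr(\Sigma(z_1-W)^{-1})\le\kappa_1$. Together with (\ref{lower}), this gives
$$
n(\Lambda-\Delta)-C\sqrt n\le\lmax(W)\le u_2(W)\le u_1(W)\le n(\Lambda+\Delta)+C\sqrt n.
$$
This event intersects the event (\ref{bern}) with $t=1$, which proves (\ref{means}) for $n>n_0$.

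Now let $n\le n_0$. Lemma \ref{influence} gives $|\E u_i(W)-u_i(nB)|\lesssim n_0$. By (\ref{soft}), (\ref{mom}) and (\ref{weak}), $u_i(nB)$ differs by $O(n_0)$ from
$$
\inf\{\lmax(M_{n,nB}(G)):\ G\succ0,\ \tr(\Sigma G)\le\kappa_i\}\in[n\Lambda,\,n(\Lambda+\Delta)].
$$
So (\ref{means}) holds in this case too.

Substituting (\ref{bern}) and (\ref{means}) into (\ref{sandwich}) with $A=W$, and dividing by $n$, we obtain Theorem \ref{tails}. \qed

\medskip
Unlike the Gaussian results of \cite{KL}, our arguments are confined to Hilbert spaces, since they rely on resolvents. The restriction $p>8$ comes from H\"older's inequality in (\ref{jump}). We do not know whether Theorem \ref{location} holds for all $p>4$.

\end{document}
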